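# IDEAL DENOISING FOR NON-GAUSSIAN NOISE: FLAT BASES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is observed in centered iid noise of known law. Estimators are compared with the ideal keep-or-kill estimator in an orthonormal basis whose entries are $O(n^{-1/2})$ (Fourier, cosine, Walsh, ...). For noise with tails $O(x^{-4})$, the minimax ratio of risks is expressed through the Fisher information of normal smoothings of the noise, up to a factor $1+o(1)$ and a bounded additive term. If such noise has an atom, or its density has a jump, the ratio stays bounded. If it is a variance mixture of normal laws, no orthonormal basis gives a smaller ratio, to the same precision. The exponent four cannot be lowered.

## 1 Introduction

A signal with few large coefficients in some orthonormal basis can be denoised by keeping these coefficients and discarding the others. This requires knowing where they are, and the cost of not knowing can be measured. Let

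$$X_j=f_j+e_j,\qquad j=1,\dots,n,$$

where the $e_j$ are iid with a known law $\mu$, mean zero and variance $\sigma^2\in(0,\infty)$. For an orthogonal matrix $W=(w_{ij})$, put $Y=WX$, $\theta=Wf$ and $z=We$. The benchmark of Donoho and Johnstone [4] and the best possible ratio to it are

$$B_n(\theta,\sigma^2)=\sigma^2+\sum_{i=1}^n\min(\theta_i^2,\sigma^2),\qquad 
\Lambda_n(W)=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^n}\frac{E\|\hat\theta-\theta\|^2}{B_n(\theta,\sigma^2)},$$

the infimum being over all estimators. For normal noise the basis plays no role, and $\Lambda_n(W)\sim2\log n$ ([4], see also [7]).

Averkamp and Houdré [1] studied other noise laws, with $W$ the identity or a wavelet transform. In these bases the tail of $\mu$ matters. Laplace noise, for instance, costs at least a multiple of $(\log n)^2$ ([1, Theorems 3.4 and 3.7]), because many basis vectors involve only a few observations.

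Two of their results concern vectors that are spread out. For variance mixtures of normal laws, spreading the weights lowers the thresholding risk at zero ([1, Theorem 2.6]). For certain smooth compactly supported densities, a coarse wavelet level gives a lower bound of order $\log n$, and the Fisher information appears in the proof ([1, Theorem 5.1]). This suggests a question. *What is the ratio when every basis vector is spread out, and are such bases the cheapest?*

Call $W$ **$K$-flat** if $|w_{ij}|\le K/\sqrt n$ for all $i,j$. The Walsh basis is $1$-flat, and the real Fourier and cosine bases are $\sqrt2$-flat. Let $I(v)$ be the Fisher information $\int (p')^2/p$ of the density $p$ of $e_1/\sigma+\sqrt vZ$, where $Z$ is an independent standard normal variable. Set

$$\Gamma_n=\sup_{1\le L\le n}\frac{2\log L}{I(1/L)}.\tag{1.1}$$

We show that if

$$P(|e_1|>x)=O(x^{-4}),\tag{1.2}$$

then, for fixed $K$ and uniformly over $K$-flat bases,

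$$\Lambda_n(W)=(1+o(1))\,\Gamma_n+O(1).\tag{1.3}$$

The law $\mu$ need not be symmetric or have a density. It follows that the constant $2$ of the normal case is divided by the standardized Fisher information. For exponential, Poisson or uniform noise the logarithm disappears altogether.

The heuristic behind (1.1) is as follows. Let $\sigma=1$. A signal with benchmark about $k=n/L$ can have $k$ large coefficients, and these stay hidden up to size $\sqrt{2\log L/I}$. At a comparable cost it can also contain a normal component of variance $1/L$ per observation, which smooths the noise.

The main difficulty is in the upper bound, since a combination of few flat vectors need not be flat. The Dirac comb is the classical example [5]. Along such a signal the Fisher information says nothing useful. We show that these spiky parts can be removed at no logarithmic cost.

Several earlier results are related. The Fisher information governs the estimation of smooth regression functions under regular noise ([8], see also [13]). Its smoothed version was used by Gupta, Lee, Price and Valiant [10] for a single location parameter. Irregular noise is known to allow faster rates in various regression problems ([2, Remark 3.6], [11], [17]). Sharp constants for sparse regression with normal design and normal errors are given in [9]. None of these determines $\Lambda_n(W)$, which involves a fixed basis, all degrees of sparsity at once, and signals that are only approximately sparse.

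Section 2 proves the lower bound in (1.3) and, for normal mixtures, extends it to every orthonormal basis. The upper bound is proved in Section 3. Section 4 evaluates the formula for smooth and rough laws. Section 5 shows that the ratio becomes a power of $n$ for densities with a heavier polynomial tail than (1.2) allows.

In the proofs we rescale so that $\sigma=1$, and write $B=B_n(\theta,1)$. Constants $c,C$ may change from line to line. They depend only on $\mu$, $K$ and a fixed small $\varepsilon$. Soft thresholding is $T^S_\lambda(x)=(|x|-\lambda)_+\operatorname{sgn}(x)$, and $[x]_\lambda=x-T_\lambda^S(x)$ is clipping. Both act coordinatewise. The number of nonzero entries of $x$ is $\|x\|_0$, and $\|x\|_{(m)}$ is the Euclidean norm of its $m$ largest entries in absolute value.

We use three standard facts. The function $I(v)$ is nonincreasing, it satisfies $1/(1+v)\le I(v)\le1/v$, and a density $p$ with Fisher information $J$ satisfies

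$$\int\big(\sqrt{p(x-t)}-\sqrt{p(x)}\big)^2dx\le Jt^2/4.\tag{1.4}$$

## 2 Lower bounds

As in [4] and [1], lower bounds come from Bayes risks. Here the usual sparse prior is supplemented by a small normal component. Condition (1.2) is not needed in this section.

**Theorem 2.1** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,K,\mu)$ such that, for all $n$ and every $K$-flat $W$,*

$$\Lambda_n(W)\ge(1-\varepsilon)\Gamma_n-C.$$

**Proof:** Let $\varepsilon<1/6$ and $1\le L\le n$, and set

$$v=L^{\varepsilon-1},\qquad\eta=L^{2\varepsilon-1},\qquad J=I(v),\qquad a^2=\frac{2(1-5\varepsilon)\log L}{J}\le4\log L.$$

Since $J\le I(1/L)$ and $\varepsilon$ is arbitrary, it suffices to prove $\Lambda_n(W)\ge(1-o(1))a^2$ when $a\ge1$. Here $o(1)$ refers to $L\to\infty$ and is uniform in $n\ge L$ and $W$. The cases where $L$ is bounded or $a<1$ are absorbed by $C$.

Take the prior $\theta_i=a\xi_i+\sqrt{2v}Z_i$, where the $\xi_i$ are Bernoulli with mean $\eta$, the $Z_i$ are standard normal, and all are independent. Since $n\eta\ge L^{2\varepsilon}$,

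$$EB\le1+n\eta+2nv=(1+o(1))n\eta.$$

The vector $U=X-aW^T\xi$ is independent of $\xi$. Its entries are iid with the density $p$ of $e_1+\sqrt{2v}Z$.

Fix $i$ and reveal all the other $\xi_{i'}$. Put $t_j=aw_{ij}$, so that $\sum t_j^2=a^2$. When $\xi_i=1$, the log likelihood ratio of $\xi_i=1$ against $\xi_i=0$ is

$$\ell=\sum_j\ell_j,\qquad\ell_j=\log p(U_j)-\log p(U_j+t_j).$$

The Bayes risk for estimating $a\xi_i$ is therefore at least

$$a^2\eta\,E\,\frac{1-\eta}{1-\eta+\eta\exp(\ell)}.$$

We claim that, uniformly in $i$,

$$P\big(\ell>(1-3\varepsilon)\log L\big)\to0.\tag{2.1}$$

Granting this, the last Bayes risk is $(1-o(1))a^2\eta$. By Minkowski's inequality every estimator then satisfies

$$\big(E\|\hat\theta-\theta\|^2\big)^{1/2}\ge(1-o(1))a\sqrt{n\eta}-\sqrt{2nv}=(1-o(1))a\sqrt{n\eta}.$$

Squaring and dividing by $EB$ gives the theorem.

It remains to prove (2.1). Write $U_1=U_0+\sqrt vZ$, where $U_0$ is independent of $Z$ and has a density $p_0$ with Fisher information $J$. Then

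$$\frac{p'(U_1-u)}{p(U_1)}=E\Big[\frac{p_0'}{p_0}(U_0)\exp\Big(\frac{uZ}{\sqrt v}-\frac{u^2}{2v}\Big)\,\Big|\,U_1\Big],$$

so the left side has second moment at most $J\exp(u^2/v)$. Let $R_t=p(U_1-t)/p(U_1)$. Integrating in $u$ gives the first of the following bounds, and (1.4) gives the second:

$$E(R_t-1)^2\le Jt^2\exp(t^2/v),\qquad E(\sqrt{R_t}-1)^2\le Jt^2/4.$$

With $\beta=2(1-\varepsilon)/3$ we have, for $x>0$,

$$\frac{x^{1+\varepsilon}-1-(1+\varepsilon)(x-1)}{\varepsilon(1+\varepsilon)}\le2\beta(\sqrt x-1)^2+\frac{1-\beta}2(x-1)^2.$$

Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $x^{\varepsilon-1}\le\beta x^{-3/2}+1-\beta$. Hence

$$E\exp(\varepsilon\ell_j)=ER_{t_j}^{1+\varepsilon}\le1+\tfrac12\varepsilon(1+\varepsilon)Jt_j^2\exp(t_j^2/v).$$

Flatness gives $t_j^2/v\le4K^2L^{-\varepsilon}\log L\to0$. Multiplying over $j$, we get $E\exp(\varepsilon\ell)\le L^{\varepsilon(1-4\varepsilon)+o(1)}$, and Markov's inequality yields (2.1). $\square$

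Flatness was used only to prove (2.1). For the laws considered in [1, Theorem 2.6] it can be dropped.

**Theorem 2.2** *Let $\mu$ be a variance mixture of centered normal laws, with finite variance. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\mu)$ such that $\Lambda_n(W)\ge(1-\varepsilon)\Gamma_n-C$ for all $n$ and every orthogonal $W$.*

**Proof:** We keep the previous notation and prove (2.1) using only $\sum t_j^2=a^2$. Given a random variance $V\ge2v$, the variable $U_1$ has the normal density $\varphi_V$. Let $\rho=-\log p$. Then $\rho'(x)=x\omega(x)$, where $\omega(x)=E(1/V\mid U_1=x)$. The function $\omega$ is bounded and even. It is nonincreasing in $|x|$, since its derivative with respect to $x^2$ is $-\frac12\operatorname{Var}(1/V\mid U_1=x)$.

For $t>0$,

$$\frac1tE\big(\rho'(U_1+t)\mid V\big)=\int_0^\infty\omega(x)\,\frac xt\big(\varphi_V(x-t)-\varphi_V(x+t)\big)\,dx.$$

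This is the mean of $\omega$ under a probability density proportional to $x\sinh(xt/V)\varphi_V(x)$. The ratio of that density to $x^2\varphi_V(x)$ is increasing, so the mean is at most $E(\omega(U_1)U_1^2/V\mid V)$. Averaging over $V$ gives

$$E\rho'(U_1+t)\le t\,E\big(\omega(U_1)^2U_1^2\big)=tI(2v)\le tJ.$$

Integrating and using symmetry, we obtain

$$E\ell_j\le Jt_j^2/2.\tag{2.2}$$

Next we control the fluctuations. Put $H=\log L$. The mixing measure of $\mu$ has mean one and so charges $[1,\infty)$, which gives $p(x)\ge c\exp(-x^2/2)$. Also $p(0)\le\int|p'|\le\sqrt J\le\sqrt{2H}$, because $a\ge1$. Thus, for large $L$,

$$\omega(x)x^2/2\le\rho(x)-\rho(0)\le x^2/2+\log H.$$

So $\rho$ varies by at most $\sqrt H$ on $|x|\le H^{1/4}$, and $\omega\le1+o(1)$ outside this interval. Consequently

$$\ell_j\le\sqrt H+2|t_jU_j|+(1+o(1))t_j^2/2.\tag{2.3}$$

At most $4H^{1/4}$ indices have $t_j^2>H^{3/4}$, and over these $\sum|t_j|=O(H^{5/8})$. Since $J\ge1-o(1)$, inequality (2.3) bounds their contribution to $\ell$ by the sum of their $Jt_j^2/2$, plus $o_P(H)$.

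For the other indices let $D=2H^{3/4}$. By (2.3), $\ell_j>D$ implies $\ell_j\le4|t_jU_j|$. For $x\le D$ we have $x^2\le(2+D)(\exp(-x)-1+x)$, and $E\exp(-\ell_j)=1$. Together with (2.2) this gives

$$E\ell_j^2\le(2+D)Jt_j^2/2+Ct_j^2.$$

The total variance of these terms is therefore $O(H^{7/4})$. By (2.2) and Chebyshev's inequality,

$$\ell\le Ja^2/2+o_P(H)=(1-5\varepsilon)H+o_P(H),$$

which proves (2.1). $\square$

**Remark 2.3** Some hypothesis on $\mu$ is needed in Theorem 2.2. For a symmetric compactly supported density with finite Fisher information, $\Gamma_n$ is of order $\log n$. The identity matrix nevertheless has a bounded ratio ([1, Remark 2.2]).

## 3 Attaining the bound

We now construct an estimator that matches Theorem 2.1.

**Theorem 3.1** *Let $\mu$ satisfy (1.2). For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,K,\mu)$ such that, for all $n$ and every $K$-flat $W$,*

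$$\Lambda_n(W)\le(1+\varepsilon)\Gamma_n+C.$$

For each guess $k$ of the benchmark there are two stages. A pilot estimator removes the very large coefficients and the spiky part of the signal. A sequential procedure then estimates what remains, using the score of the smoothed noise. Finally, $k$ is chosen from the data.

Fix $0<\varepsilon<1/30$. Let $k$ range over the powers of two, and put $L=n/k$. Call $k$ *small* if $L\ge L_0$, where $L_0=L_0(\varepsilon,K,\mu)$ is large enough for all the inequalities below. For small $k$ set

$$M=L^\varepsilon,\qquad\tau=\frac{M^5}{\sqrt L},\qquad\delta=\frac{M^{11}}{\sqrt L},\qquad b=\frac M\delta,\qquad J=I(\delta^2).$$

Then

$$J\ge\tfrac12,\qquad b\tau=M^{-5},\qquad b\tau^2=L^{-1/2},\qquad\sqrt J\tau\le M^{-6}.\tag{3.1}$$

We begin with two estimates on the noise. The second uses the following case of the Fuk–Nagaev inequality of Einmahl and Li ([6], Theorem 4 of the arXiv version). If $S$ is a finite sum of independent centered vectors $\zeta_j$ in a separable Banach space, and $E\phi(S)^2\le1$ for every functional $\phi$ of norm at most one, then

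$$P(\|S\|\ge2E\|S\|+t)\le\exp(-t^2/3)+Ct^{-6}\sum_jE\|\zeta_j\|^6,\qquad t>0.\tag{3.2}$$

**Lemma 3.2** *(i) If $W$ is $K$-flat and the $\zeta_j$ are independent centered real variables with variances at most $v$, then*

$$E\|W\zeta\|_{(m)}\le C\sqrt{vm\log(2n/m)},\qquad1\le m\le n.$$

*(ii) Let $P(|e_1|>x)=O(x^{-\alpha})$ with $2<\alpha\le4$. Let $N(x)=\sup_u|\langle u,x\rangle|$, where $u$ ranges over a set of vectors with $\|u\|\le1$ and $\|u\|_\infty\le\kappa$. Then*

$$P\big(N(e)\ge2EN(e)+t\big)\le\exp(-t^2/12)+Cn(\kappa/t)^\alpha,\qquad t>0.$$

**Proof:** (i) At the cost of a factor two, attach independent random signs to the $\zeta_j$. Given $\zeta$, each transformed coordinate $g_i$ satisfies $E\exp(g_i^2/4v')\le2$, where $v'=K^2\|\zeta\|^2/n$. Jensen's inequality gives $\exp\big(E\|g\|_{(m)}^2/(4v'm)\big)\le2n/m$. Take logarithms and average over $\zeta$.

(ii) Put $x=t/\kappa$ and $\eta=nx^{-\alpha}$. We may assume that $\eta$ is below a small constant. Then

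$$d:=n\kappa\,E\big(|e_1|\mathbf 1_{\{|e_1|>x\}}\big)\le C\eta t\le t/10.$$

Let $e_j'$ be $e_j\mathbf 1_{\{|e_j|\le x\}}$ minus its mean. We have $EN(e')\le EN(e)+2d$. Outside an event of probability $C\eta$ we also have $N(e)\le N(e')+d$. It therefore suffices to bound $P(N(e')\ge2EN(e')+t/2)$. Apply (3.2) with the seminorm $N$, using $E|e_1'|^6\le Cx^{6-\alpha}$. $\square$

Define the event

$$G=\big\{\|e\|\le3\sqrt n,\ \text{ and }\ \|z\|_{(k)}^2\le kM\text{ for every small }k\big\}.$$

Part (i) gives $2E\|z\|_{(k)}\le\sqrt{kM}/2$. Part (ii), with $\alpha=4$ and $\kappa=K\sqrt{k/n}$, then gives

$$P(\|z\|_{(k)}^2>kM)\le\exp(-kM/48)+C/(nM^2).$$

Since $kM\ge n^\varepsilon$, these bounds sum to at most $C/n$. Applying (ii) also to $\|e\|$, with $\kappa=1$, we obtain

$$P(G^c)\le C/n,\qquad E\big(\|e\|^2\mathbf 1_{\{\|e\|>3\sqrt n\}}\big)\le C.\tag{3.3}$$

The spiky part of the signal with coefficients $q$ is measured by

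$$\Psi_t(q)=\|T_t^S(W^Tq)\|=\max_{\|y\|\le1}\big(\langle Wy,q\rangle-t\|y\|_1\big).$$

The second expression shows that $\Psi_{t+t'}(q+q')\le\Psi_t(q)+\Psi_{t'}(q')$.

The next lemma constructs the pilot. The spiky part it leaves has squared norm of order $k$, and the logarithm of the number of its possible values is also of order $k$. Neither carries a factor $\log L$. The proof combines Maurey's sampling argument, used for Fourier matrices in [14], with minimum distance selection as in [16].

**Lemma 3.3** *For each small $k$ there are statistics $Q,\hat a\in\mathbb R^n$ and a random variable $N_k$ with*

$$E(N_k^2-Ck)_+\le C\big(\exp(-k/12)+M^4/L\big),\tag{3.4}$$

*such that the following holds on $G$ whenever $B\le k$. The pair $(Q,\hat a)$ lies in a nonrandom set, depending on $\theta$, with at most $\exp(3k)$ elements. Moreover, there is a vector $q\in\mathbb Z^n$, determined by $Q$ and $\theta$, with*

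$$\|q\|_0\le B+16k/M,\qquad\|q\|_1\le2Mk,\qquad\|\theta-Q-q\|^2\le2k,\tag{3.5}$$

$$\Psi_{3\tau}(q-\hat a)\le15\sqrt k+2N_k.\tag{3.6}$$

**Proof:** We use twice the counting bound

$$\#\{x\in\mathbb Z^n:\|x\|_1\le m\}\le L^{2m}\sum_{x\in\mathbb Z^n}L^{-2\|x\|_1}\le\exp(2m\log L+4k/L).\tag{3.7}$$

*Rounding.* Let $Q_i$ be the multiple of $M$ nearest to $Y_i$. Put $S=\{i:|\theta_i|>1\}$ and $F=\{i:|z_i|>M/4\}$. On $G$ we have $|F|\le16k/M$ and $\sum_F|z_i|\le4k$. Also $Q$ vanishes outside $S\cup F$.

If $i\in S$ or $Q_i\ne0$, let $q_i$ be the integer nearest to $\theta_i-Q_i$. Otherwise let $q_i=0$. Then $q$ is supported on $S\cup F$, and

$$\|q\|_1\le M(|S|+|F|)+4k,\qquad\|\theta-Q-q\|^2\le B+|F|.$$

This gives (3.5).

Let $Q^0$ be the same rounding applied to $\theta$. The integer vector $(Q-Q^0)/M$ vanishes outside $S\cup F$. Its entries on $S\setminus F$ are $0$ or $\pm1$, and its $\ell_1$ norm on $F$ is at most $20k/M$. By (3.7), the number of values of $Q$ on $G$ is at most

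$$3^k\exp(40kM^{-1}\log L+4k/L)\le\exp(2k).$$

*A small net.* Put $R=2Mk$ and $m=\lfloor k/M^6\rfloor$. Let $\mathcal A=\{0\}$ if $m=0$, and otherwise let

$$\mathcal A=\{(R/m)x:\ x\in\mathbb Z^n,\ \|x\|_1\le m\}.$$

By (3.7), $\log|\mathcal A|\le k/M^5$. We claim that $\Psi_\tau(q-a^*)\le\sqrt k$ for some $a^*\in\mathcal A$.

If $m=0$, then $\|W^Tq\|_\infty\le KR/\sqrt n\le2KM^4/\sqrt L\le\tau$, and $a^*=0$ will do. If $m\ge1$, let $a$ be the average of $m$ iid vectors with mean $q$, each equal to $0$ or to $\pm R$ times a coordinate vector. By Hoeffding's inequality, each coordinate of $W^T(q-a)$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/2v)$, where $v=8K^2M^8/L\ge K^2R^2/(nm)$. Hence

$$E\Psi_\tau(q-a)^2\le4nv\exp(-\tau^2/2v)=32K^2M^8k\exp\big(-M^2/(16K^2)\big)\le k,$$

which proves the claim.

*Selection.* For each pair $a,a'\in\mathcal A$ choose a vector $y$ attaining the maximum in $\Psi_{2\tau}(a'-a)$, with $y=0$ when this maximum is zero. Let $\mathcal Y$ be the set of chosen vectors. Put $u_y=T_\lambda^S(Wy)$ with $\lambda=1/(M\sqrt k)$, so that $\|u_y\|\le1$ and $\|u_y\|_0\le M^2k$. Let $\hat a\in\mathcal A$ minimize

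$$\Delta(a)=\max_{y\in\mathcal Y}\big(\langle u_y,Y-Q-a\rangle-\tau\|y\|_1\big),$$

and let $N_k=\max_{y\in\mathcal Y}|\langle u_y,z\rangle|$. On $G$ the pair $(Q,\hat a)$ takes at most $\exp(2k)|\mathcal A|\le\exp(3k)$ values.

By (3.5), for all $a\in\mathcal A$ and $y\in\mathcal Y$,

$$|\langle u_y,Y-Q-a\rangle-\langle Wy,q-a\rangle|\le2R\lambda+\sqrt{2k}+N_k\le6\sqrt k+N_k=:D.$$

Thus $\Delta(a^*)\le\sqrt k+D$. For the vector $y$ chosen for $a^*-\hat a$ we have

$$\langle Wy,a^*-\hat a\rangle=\Psi_{2\tau}(a^*-\hat a)+2\tau\|y\|_1,\qquad\langle Wy,q-a^*\rangle\ge-\sqrt k-\tau\|y\|_1.$$

Therefore $\Delta(\hat a)\ge\Psi_{2\tau}(a^*-\hat a)-\sqrt k-D$. Since $\Delta(\hat a)\le\Delta(a^*)$, we get $\Psi_{2\tau}(a^*-\hat a)\le2\sqrt k+2D$. Adding $\Psi_\tau(q-a^*)\le\sqrt k$ gives (3.6).

*The size of $N_k$.* If $m=0$, then $N_k=0$. Otherwise $k\ge M^6$. Split $e=e'+e''$ by truncating at $M^2$ and centering both parts. Hoeffding's inequality gives

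$$E\max_y|\langle u_y,We'\rangle|\le M^2\sqrt{2\log(2|\mathcal A|^2)}\le C\sqrt k.$$

The entries of $e''$ have variance at most $CM^{-4}$, so Lemma 3.2(i) gives

$$E\max_y|\langle u_y,We''\rangle|\le E\|We''\|_{(\lceil M^2k\rceil)}\le CM^{-1}\sqrt{k\log L}\le C\sqrt k.$$

Hence $EN_k\le C\sqrt k$. Finally $\|W^Tu_y\|_\infty\le KM\sqrt{k/n}$, and Lemma 3.2(ii) yields

$$E\big((N_k-2EN_k)_+^2-k\big)_+\le\int_k^\infty\Big(\exp(-x/12)+\frac{CM^4k^2}{nx^2}\Big)dx.$$

This proves (3.4). $\square$

The second stage needs a bounded version of the score. The bounds below hold for all shifts, including those the pilot leaves large. Estimates for small shifts appear in [10].

**Lemma 3.4** *Let $k$ be small and $U=e_1+\delta Z$. There is a function $s$ with $|s|\le2b$ such that, for all real $h$,*

$$Es(U+h)^2\le J(1+b|h|)^2,\qquad|Es(U+h)-Jh|\le CJbh^2+|h|/L.$$

**Proof:** Let $p$ be the density of $U$ and $s_0=-p'/p$, so that $s_0(U)=E(Z\mid U)/\delta$. Put $s=[s_0]_b-E[s_0(U)]_b$ and $\bar s(h)=Es(U+h)$. Then $\bar s(0)=0$ and $Es(U)^2\le J$.

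Let $D=\sqrt{p(\cdot-h)}-\sqrt p$. By (1.4), $\|D\|_{L^2}\le\sqrt J|h|/2$. The triangle inequality applied to $s(\sqrt p+D)$ gives the first assertion. Also

$$|\bar s(h)|=\Big|\int s\,(2\sqrt pD+D^2)\Big|\le J|h|+Jbh^2/2.\tag{3.8}$$

This gives the second assertion when $|h|\ge1/b$.

For smaller $h$, note that $\bar s'(0)=E\big([s_0(U)]_b\,s_0(U)\big)$. By the conditional Jensen inequality,

$$0\le J-\bar s'(0)\le\delta^{-2}E\big(|Z|(|Z|-M)_+\big)\le1/L.$$

Fix an integer $l\ge1/\varepsilon$, so that $M^l\ge L\ge b^2$. Differentiating the normal density gives $|\bar s^{(l)}|\le Cb\delta^{-l}$. The Taylor polynomial $P$ of $\bar s$ of degree $l-1$ therefore satisfies

$$|\bar s(h)-P(h)|\le CbM^{-l}(b|h|)^l\le Cbh^2,\qquad|h|\le1/b.$$

By (3.8), the polynomial $x\mapsto P(x/b)$ is bounded by $CJ/b$ on $[-1,1]$. Its degree is bounded, so its coefficients are also at most $CJ/b$ in absolute value. Hence $|P(h)-\bar s'(0)h|\le CJbh^2$ for $|h|\le1/b$, which finishes the proof. $\square$

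The sharp constant comes from sequential weighting, in the spirit of [15], with a multiplicative update of the type used in [3]. Let $h\in\mathbb R^n$ be fixed, and suppose that we observe $V_j=s(h_j+U_j)$, where the $U_j$ are independent copies of $U$. Let $(g^q)$ be a countable family in $[-3\tau,3\tau]^n$, with positive prior probabilities $\pi_0(q)$. Define recursively

$$\hat h_j=\sum_q\pi_{j-1}(q)g_j^q,\qquad\pi_j(q)=\pi_{j-1}(q)\big(1+(g_j^q-\hat h_j)(V_j-J\hat h_j)\big).\tag{3.9}$$

By (3.1) the last factor is $1+O(M^{-5})$, and its mean under $\pi_{j-1}$ is one. So every $\pi_j$ is a probability.

**Lemma 3.5** *For every fixed $q$,*

$$E\exp\Big(\varepsilon\Big\{(1-7\varepsilon)\frac J2\|\hat h-h\|^2-\log\frac1{\pi_0(q)}-CJ\big(\|h-g^q\|^2+k\big)\Big\}\Big)\le1.\tag{3.10}$$

**Proof:** Put $d=g^q-\hat h$, $r=h-g^q$ and $x_j=d_j(V_j-J\hat h_j)$. Let $E_j$ denote expectation given $V_1,\dots,V_{j-1}$. We have $|h_j|\le3\tau+|r_j|$ and $b|d_j|\le1$. Lemma 3.4 and (3.1) give

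$$E_jx_j\ge Jd_j^2-CJ|d_j|\big(|r_j|+L^{-1/2}+br_j^2\big)\ge(1-\varepsilon)Jd_j^2-CJ(r_j^2+1/L),$$

$$E_jx_j^2\le Jd_j^2\big(1+3b\tau+b|r_j|+3\sqrt J\tau\big)^2\le(1+\varepsilon)Jd_j^2+CJr_j^2.$$

Since $x_j=O(M^{-5})$, Taylor's formula gives $(1+x_j)^{-\varepsilon}\le1-\varepsilon x_j+\frac\varepsilon2(1+2\varepsilon)x_j^2$. Hence

$$E_j(1+x_j)^{-\varepsilon}\le\exp(-\varepsilon c_j),\qquad c_j=(1-6\varepsilon)\frac J2d_j^2-CJ(r_j^2+1/L).$$

Each $c_j$ depends only on $V_1,\dots,V_{j-1}$, so $\prod_j(1+x_j)^{-\varepsilon}\exp(\varepsilon c_j)$ has expectation at most one. To obtain (3.10), use $n/L=k$ together with

$$\prod_j(1+x_j)=\frac{\pi_n(q)}{\pi_0(q)}\le\frac1{\pi_0(q)},\qquad\|\hat h-h\|^2\le(1+\varepsilon)\|d\|^2+C\|r\|^2.\qquad\square$$

**Proof of Theorem 3.1:** We estimate $f$, which is equivalent to estimating $\theta$. We use auxiliary independent standard normal variables $Z_j$. Averaging over them at the end can only lower the risk.

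Let $k$ be small. For any pair $(Q,a)$ put $\tilde f=W^T(Q+a)$, and run (3.9) with

$$V_j=s(X_j+\delta Z_j-\tilde f_j),\qquad g^q=[W^T(q-a)]_{3\tau},\qquad\pi_0(q)\propto(LM)^{-\|q\|_0}\exp(-\|q\|_1/M),$$

where $q$ ranges over $\mathbb Z^n$. The normalizing sum of the prior is at most $(1+2/L)^n\le\exp(2k)$. Let $\hat f^{(k)}=\tilde f+\hat h$, computed for the pair $(Q,\hat a)$ of Lemma 3.3. If $k$ is not small, let $\hat f^{(k)}=X$.

Suppose that $k\ge B$ is small. For each of the at most $\exp(3k)$ fixed pairs in Lemma 3.3, apply Lemma 3.5 with $h=f-\tilde f$ and with the $q$ determined by $Q$ and $\theta$. Let $\mathcal E_k$ be the average over these pairs of the exponentials in (3.10). Then $E\mathcal E_k\le1$. On $G$, the exponent for the selected pair is at most

$$3k+\log\mathcal E_k\le4k+\exp(-k)\mathcal E_k.$$

For that pair, (3.5) and (3.6) give

$$\log\frac1{\pi_0(q)}\le(1+\varepsilon)B\log L+5k,\qquad\|h-g^q\|\le\sqrt{2k}+\Psi_{3\tau}(q-\hat a)\le17\sqrt k+2N_k.$$

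Since $\delta^2=L^{22\varepsilon-1}$, definition (1.1) gives $2(1-22\varepsilon)J^{-1}\log L\le\Gamma_n$. Using also $J\ge1/2$, we conclude that on $G$

$$\|\hat f^{(k)}-f\|^2\le\gamma B+C_0k+\Xi,\tag{3.11}$$

where $C_0$ is a constant and

$$\gamma=\frac{(1+\varepsilon)\Gamma_n}{(1-7\varepsilon)(1-22\varepsilon)},\qquad\Xi=C\sum_{k\ge B,\ k\text{ small}}\big((N_k^2-Ck)_++\exp(-k)\mathcal E_k\big).$$

The sum runs over powers of two, so (3.4) gives $E\Xi\le C$. If we take $C_0\ge9L_0$, then (3.11) also holds on $G$ for the $k$ that are not small.

We choose $k$ by Lepski's method [12]. Let $C_1=8C_0/\varepsilon$, and let $\hat k$ be the least $k$ such that

$$\|\hat f^{(k)}-\hat f^{(k')}\|^2\le C_1k'\qquad\text{for all }k'\ge k.$$

On $G$, by (3.11), every $k\ge\max\{B,\varepsilon(\gamma B+\Xi)/C_0\}$ has this property. Hence

$$\hat k\le2B+2\varepsilon(\gamma B+\Xi)/C_0.$$

If $\hat k\ge B$, apply (3.11) to $\hat k$. If $\hat k<B$, apply it to the power of two $k'$ in $[B,2B)$, and use $\|\hat f^{(\hat k)}-\hat f^{(k')}\|^2\le2C_1B$. In both cases

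$$\|\hat f^{(\hat k)}-f\|^2\le(1+2\varepsilon)(\gamma B+\Xi)+CB\qquad\text{on }G.$$

Finally, project $\hat f^{(\hat k)}$ onto the ball of radius $3\sqrt n$ about $X$. On $G$ this ball contains $f$, so the loss does not increase. Off $G$ the loss is at most $(3\sqrt n+\|e\|)^2$, which contributes at most $C$ to the risk by (3.3). Since $B\ge1$, the ratio is at most $(1+2\varepsilon)\gamma+C$. As $\varepsilon$ was arbitrary, the theorem follows. $\square$

## 4 Smooth and rough distributions

Theorems 2.1 and 3.1 together give (1.3). What remains is a one-dimensional question about the growth of $I(v)$ as $v\to0$. Let $\mathcal I(\mu)\in(0,\infty]$ be the Fisher information of $\mu$, taken to be infinite unless $\mu$ has an absolutely continuous density.

**Corollary 4.1** *Let $\mu$ satisfy (1.2), and let the $W_n$ be $K$-flat with $K$ fixed. Then*

$$\lim_{n\to\infty}\frac{\Lambda_n(W_n)}{2\log n}=\frac1{\sigma^2\mathcal I(\mu)}\le1,$$

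*with equality only for normal noise. Moreover, $\Lambda_n(W_n)$ is bounded if and only if*

$$\liminf_{v\to0}\frac{I(v)}{\log(1/v)}>0.\tag{4.1}$$

*Condition (4.1) holds if $\mu$ has an atom, or has a density with distinct finite one-sided limits at some point.*

**Proof:** Fisher information does not increase under convolution and is weakly lower semicontinuous. Hence $I(v)$ increases to $\sigma^2\mathcal I(\mu)$ as $v\downarrow0$. The limit now follows from (1.1) and (1.3). The bound by one, with its case of equality, is the Cramér–Rao inequality. Condition (4.1) is equivalent to the boundedness of $\Gamma_n$.

Let $p_v$ be the density of $e_1+\sqrt vZ$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Evaluate $p_v$ and $p_v'$ at $x_0+\sqrt vy$. At an atom $x_0$ of mass $c$,

$$\sqrt v\,p_v\to c\varphi(y),\qquad v\,p_v'\to c\varphi'(y).$$

Fatou's lemma gives $\liminf vI(v)>0$. At a jump from $c_-$ to $c_+$,

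$$p_v\to c_-+(c_+-c_-)\Phi(y),\qquad\sqrt v\,p_v'\to(c_+-c_-)\varphi(y).$$

Here Fatou's lemma gives $\liminf\sqrt vI(v)>0$. $\square$

**Remark 4.2** Every power of $\log n$ between zero and one occurs. For $0\le\gamma<1$, let the density $g$ on $[-1,1]$ be proportional to $u(1-\log u)^{-\gamma}$, where $u=1-|x|$. Then $(g')^2/g$ is of order $u^{-1}(1-\log u)^{-\gamma}$, and $I(v)$ is of order $(\log(1/v))^{1-\gamma}$.

For the lower bound on $I(v)$, integrate over $v^{1/4}\le u\le1/2$, where smoothing changes $g$ and $g'$ only by bounded factors. For the upper bound, split $g$ with a smooth cutoff at $u$ of order $\sqrt v$, and use the subadditivity of $p\mapsto\int(p')^2/p$. The outer piece has mass $O(v)$ and contributes $O(1)$. The inner piece contributes at most its information before smoothing.

Thus the ratio is of order $(\log n)^\gamma$ for $0<\gamma<1$. The triangular density, $\gamma=0$, is a borderline case with a bounded ratio.

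The table collects some examples.

| Noise | $\sigma^2\mathcal I(\mu)$ | Ratio in a flat basis |
|---|---|---|
| Normal | $1$ | $\sim2\log n$ |
| Student, four degrees of freedom | $10/7$ | $\sim\frac75\log n$ |
| Laplace | $2$ | $\sim\log n$ |
| Remark 4.2, with $0<\gamma<1$ | $\infty$ | of order $(\log n)^\gamma$ |
| Triangular, uniform | $\infty$ | bounded |
| Centered exponential, centered Poisson | $\infty$ | bounded |

**Remark 4.3** The Student and Laplace laws are normal variance mixtures. By Theorem 2.2, their entries in the table are also the asymptotic minima over all orthonormal bases.

## 5 Heavy tails

The tail of $\mu$ plays no explicit part in (1.1), so one might expect finite variance to be enough. It is not. A single large observation can be an outlier, or a spike in the signal whose benchmark is of order at most $n$. Confusing the two becomes costly when the tail exponent is below four.

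**Theorem 5.1** *Let $2<\alpha<4$, and let $\mu$ have a density bounded above and below by positive multiples of $|x|^{-\alpha-1}$ for large $|x|$. Then, for large $n$ and every orthogonal $W$,*

$$\Lambda_n(W)\ge c\,n^{4/\alpha-1}.$$

*If $W$ is $K$-flat, soft thresholding at $\lambda=\sigma n^{2/\alpha-1/2}$ has ratio at most $Cn^{4/\alpha-1}$.*

**Proof:** Put $A=n^{2/\alpha}$ and take the following prior. With probability $1-1/n$, let $f=0$. For each $j$, with probability $n^{-2}$, let $f_j$ be uniform on $[A,3A]$ and let the other entries vanish. Then $EB\le2$.

On $[3A/2,5A/2]$ the density of $X_j$ is at least $1/(4A)$ under the $j$th alternative, and at least $c/(n^2A)$ under $f=0$. The other observations have the same law in both cases. An estimate $\hat f_j\ge A/2$ loses at least $A^2/4$ under $f=0$, and an estimate $\hat f_j<A/2$ loses as much under the alternative. Each coordinate therefore contributes at least $cA^2/n^2$ to the Bayes risk. Summing over $j$ gives the lower bound.

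For the upper bound, use

$$|T_\lambda^S(Y_i)-\theta_i|\le\min(|\theta_i|,2\lambda)+(|z_i|-\lambda)_+.$$

Lemma 3.2(ii), with $\kappa=K/\sqrt n$, gives

$$P(|z_i|\ge2+t)\le\exp(-t^2/12)+Cn^{1-\alpha/2}t^{-\alpha}.$$

The risk is thus at most $8\lambda^2B+C+Cn^{2-\alpha/2}\lambda^{2-\alpha}$. Since $\lambda^\alpha=n^{2-\alpha/2}$, this is at most $C\lambda^2B$. $\square$

## 6 Concluding remarks

Under (1.2), the cost of imitating the ideal estimator in a flat basis is set by the local regularity of the noise. For Laplace noise it is asymptotic to $\log n$, against at least a multiple of $(\log n)^2$ for the wavelet bases of [1]. This compares ratios only. A given signal may have a much smaller benchmark in a wavelet basis.

The estimator of Section 3 uses the law of the noise and involves exponentially large searches. It is not proposed as a practical algorithm, and we do not know whether a fast procedure attains (1.3) in the same generality. When $\Gamma_n$ is bounded, our results show that the ratio is bounded but do not identify its limit.
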